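\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,mathtools}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\mom}{MoM}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hW}{\widehat{W}}

\begin{document}
\title[Uniform asymptotics for branching moments of moments]{Uniform Asymptotics for the Real Moments of Moments of Branching Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the leading asymptotics of the $k$th moment, for every real $k$ and every inverse temperature $\beta\geq0$, of the partition function of a branching random walk on a binary tree of depth $n\to\infty$. The branch weights are independent, identically distributed and non-lattice, have all exponential moments, and are normalised so that freezing occurs at $\beta=1$. The moment is asymptotic to an explicit function of $(n,k,\beta)$ multiplied by a positive continuous function of $(k,\beta)$. This holds uniformly for $(k,\beta)$ in compact sets, and therefore across all the phase boundaries and at the triple point where they meet. For Gaussian weights it extends a theorem of Bailey and Keating, in which $k$ is a positive integer and $\beta$ is fixed.
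\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Moments of moments: random matrices}

For $A\in U(N)$ distributed according to Haar measure, the moments of moments of the characteristic polynomial are
\begin{equation}
 \mom_{U(N)}(k,\beta)\coloneqq\E\left[\left(\frac1{2\pi}\int_0^{2\pi}|\det(I-Ae^{-i\theta})|^{2\beta}d\theta\right)^k\right].
\end{equation}
In their study of the maximum of this polynomial, Fyodorov and Keating~\cite{FK} predicted growth of order $N^{k\beta^2}$ for $k\beta^2<1$ and of order $N^{k^2\beta^2-k+1}$ for $k\beta^2>1$. For integer $k$ these orders were established in~\cite{CK,BK19,Fahs}, together with the order $N\log N$ at $k\beta^2=1$ when $k\geq2$. Real exponents have been considered more recently. Keating and Wong~\cite{KW} computed critical moments of subcritical Gaussian multiplicative chaos. Their conjecture for the circular ensembles was proved for real $k>1$ by Chhaibi, M\'eliot, Najnudel and Nikeghbali~\cite{CMNN}, and Assiotis and Najnudel~\cite{AN} treated a range of real supercritical exponents.

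The maximum is governed by large $\beta$, where the integral freezes. In that phase the transition in $k$ takes place below $k=1$, so integer moments do not detect it. The purpose of this paper is to describe all real moments, and all the transitions between their regimes, for the branching random walk, which is the standard hierarchical model for these questions.

\subsection{Moments of moments: binary trees}

Attach independent $\mathcal N(0,\frac12\log2)$ variables to the branches of a binary tree of depth $n$, and let $X_n(l)$ be their sum along the path from the root to the leaf $l$. Put
\begin{equation}\label{eq:mom}
 \mom_n(k,\beta)\coloneqq\E\left[\left(\frac1{2^n}\sum_{l=1}^{2^n}e^{2\beta X_n(l)}\right)^k\right].
\end{equation}
This is even in $\beta$, and $\mom_n(1,\beta)=2^{\beta^2n}$. Bailey and Keating~\cite{BK} proved that for a fixed integer $k\geq2$ and fixed $\beta\neq0$,
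\begin{equation}\label{eq:BK}
 \mom_n(k,\beta)\sim
 \begin{cases}
  \rho(k,\beta)2^{k\beta^2n},&\text{if }k\beta^2<1,\\
  \sigma(k,\beta)n2^n,&\text{if }k\beta^2=1,\\
  \tau(k,\beta)2^{(k^2\beta^2-k+1)n},&\text{if }k\beta^2>1,
 \end{cases}
\end{equation}
with positive coefficients $\rho,\sigma,\tau$.

Several results are available for non-integer $k$. For $|\beta|<1$ and $0\leq k<1/\beta^2$, the first line of \eqref{eq:BK} goes back to Kahane and Peyri\`ere~\cite{KP}. Exponential growth rates of moments were found by Alsmeyer et al.~\cite{AIPR}. Han, Qiu and Wang~\cite{HQW} obtained the order of magnitude in the second line for real $k\geq2$, and related estimates for high moments appear in the work of Chen, de Raph\'elis and Ma~\cite{CRM}. For $\beta\geq1$ and $0<k<1/\beta$, Hu and Shi~\cite{HS} determined the moments up to a factor $n^{o(1)}$. Alberts and Ortgiese~\cite{AO} estimated fractional moments at $\beta=1\pm n^{-\delta}$. For the random energy model, non-integer moments were calculated by Gardner and Derrida~\cite{GD}.

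The typical size of the partition function is understood more completely. Its limit was identified by A\"id\'ekon and Shi~\cite{AS} for $\beta=1$; by Webb~\cite{Webb}, Madaule~\cite{Mad}, and Barral, Rhodes and Vargas~\cite{BRV} for $\beta>1$; and by Pain~\cite{Pain} when $\beta\to1$ as $n\to\infty$. These limit theorems are our input. We show that they determine the asymptotics of the moments even where the moments are dominated by rare events.

We work with more general weights than in \eqref{eq:mom}. Let $\omega$ be a real random variable, and set $\psi(t)\coloneqq\log(2\E e^{-t\omega})$. We assume throughout that
\begin{equation}\label{eq:hyp}
 \omega\text{ is non-lattice},\qquad \psi(t)<\infty\text{ for all }t\in\R,\qquad\psi(1)=\psi'(1)=0.
\end{equation}
The last condition is the usual normalisation, which places the freezing transition at $\beta=1$. Attach independent copies of $\omega$ to the branches of the infinite binary tree. For a vertex $u$ at depth $|u|$, let $V(u)$ be the sum of the weights between the root and $u$. For $\beta\geq0$ and $k\in\R$ define
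\begin{equation}
 W_n(\beta)\coloneqq\sum_{|u|=n}e^{-\beta V(u)},\qquad M_n(k,\beta)\coloneqq\E\left[W_n(\beta)^k\right].
\end{equation}
The Gaussian model is the case $V(l)=2n\log2-2X_n(l)$, for which
\begin{equation}\label{eq:gauss}
 \psi(t)=(t-1)^2\log2,\qquad\mom_n(k,\beta)=2^{(2\beta-1)kn}M_n(k,\beta).
\end{equation}

\section{Results and Proof Outline}

Write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $a_-\coloneqq(-a)\vee0$. The function $\psi$ is strictly convex, with minimum $0$ at $t=1$. Let
\begin{equation}
 \varsigma\coloneqq\sqrt{\psi''(1)},\qquad\chi(t)\coloneqq\operatorname{sgn}(t-1)\sqrt{2\psi(t)}.
\end{equation}
Then $\chi$ is smooth and strictly increasing, and $\chi'(1)=\varsigma$. In the Gaussian model $\chi(t)=(t-1)\sqrt{2\log2}$.

The ratio $\psi(t)/t$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. Hence the \emph{critical exponent}
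\begin{equation}
 k_c(\beta)\coloneqq
 \begin{cases}
  \sup\{k\geq1:\psi(k\beta)\leq k\psi(\beta)\},&\text{if }0\leq\beta<1,\\
  1/\beta,&\text{if }\beta\geq1,
 \end{cases}
\end{equation}
is a continuous function with values in $(0,\infty]$. In the Gaussian model $k_c(\beta)=1/\beta^2$ for $\beta<1$. There are three phases: $\{k<k_c,\ \beta<1\}$, $\{k<k_c,\ \beta>1\}$ and $\{k>k_c\}$. They meet at the \emph{triple point} $k=\beta=1$.

\subsection{Results}

Define
\begin{equation}\label{eq:F}
 \Phi(z)\coloneqq\int_0^\infty re^{-r^2/2-zr}dr,\qquad F(x,y)\coloneqq\sqrt{\frac2\pi}\,\frac{\Phi(-y)-\Phi(x)}{x+y},
\end{equation}
with $F$ extended by continuity to $x+y=0$. Since $\Phi'<0$, the function $F$ is positive. Finally put
\begin{equation}\label{eq:G}
 \begin{gathered}
 \xi\coloneqq\sqrt{k\vee1}\,\chi(\beta),\qquad\zeta\coloneqq\chi(k\beta),\qquad p\coloneqq\min\{1,k(\beta\vee1)\},\\
 G_n(k,\beta)\coloneqq F(\xi\sqrt n,\zeta\sqrt n)^p.
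 \end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}. There is a continuous function $H:\R\times[0,\infty)\to(0,\infty)$ such that, as $n\to\infty$,
\begin{equation}\label{eq:main}
 M_n(k,\beta)=\big(H(k,\beta)+o(1)\big)\,G_n(k,\beta),
\end{equation}
uniformly for $(k,\beta)$ in any compact subset of $\R\times[0,\infty)$. Moreover $H(0,\beta)=H(1,\beta)=1$ for all $\beta$.
\end{theorem}

Thus $k$ and $\beta$ may depend on $n$, and may approach a phase boundary or the triple point at any speed. We do not have a closed form for $H$ in general. Since $H(1,1)=1$, however, the formula contains no unknown constant when $(k,\beta)\to(1,1)$.

Fixing the parameters gives the extension of \eqref{eq:BK} to real $k$. In the statement, $D$ is the almost sure limit of the derivative martingale $\sum_{|u|=n}V(u)e^{-V(u)}$, which is positive~\cite{BKy}. The variable $W_\infty(\beta)$ and the constant $c_\beta>0$ come from the limit theorems recalled in section~\ref{sec:input}.

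\begin{corollary}\label{cor:fixed}
In the Gaussian model, for fixed $k\in\R$ and $\beta>0$,
\begin{equation}\label{eq:fixed}
 \mom_n(k,\beta)\sim
 \begin{cases}
  \rho(k,\beta)\,2^{k\beta^2n},&\text{if }\beta<1,\ k<1/\beta^2,\\
  \rho(k,\beta)\,n^{-k/2}2^{kn},&\text{if }\beta=1,\ k<1,\\
  \rho(k,\beta)\,n^{-3k\beta/2}2^{k(2\beta-1)n},&\text{if }\beta>1,\ k<1/\beta,\\
  \sigma(k,\beta)\,n2^n,&\text{if }\beta<1,\ k=1/\beta^2,\\
  2^n,&\text{if }\beta=k=1,\\
  \sigma(k,\beta)\,n^{-1/2}2^{(2-1/\beta)n},&\text{if }\beta>1,\ k=1/\beta,\\
  \tau(k,\beta)\,2^{(k^2\beta^2-k+1)n},&\text{if }k>k_c(\beta),
 \end{cases}
\end{equation}
with finite positive coefficients. In the first three lines, $\rho(k,\beta)$ equals respectively
\begin{equation}\label{eq:rho}
 \E[W_\infty(\beta)^k],\qquad(\pi\log2)^{-k/2}\E[D^k],\qquad c_\beta^k\frac{\Gamma(1-k\beta)}{\Gamma(1-k)}\E[D^{k\beta}].
\end{equation}
For $\beta<1$,
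\begin{equation}\label{eq:match1}
 \frac{\sigma(k_c,\beta)}{(1-\beta^2)\log2}=\lim_{k\uparrow k_c}(k_c-k)\rho(k,\beta)=\lim_{k\downarrow k_c}(k-k_c)\tau(k,\beta),
\end{equation}
while for $\beta>1$,
\begin{equation}\label{eq:match2}
 \sigma(k_c,\beta)=\frac{2c_\beta^{1/\beta}\log2}{\Gamma(1-1/\beta)}=\frac1{2\sqrt{\pi\log2}}\lim_{k\downarrow k_c}\frac{\tau(k,\beta)}{k\beta-1}.
\end{equation}
\end{corollary}

The uniformity also gives the shape of the transition across the critical curve.

\begin{corollary}\label{cor:windows}
Assume \eqref{eq:hyp}, and let $n\to\infty$, with $x,y,z$ denoting real constants.
\begin{enumerate}
\item[(i)] Fix $\beta<1$ with $k_c=k_c(\beta)<\infty$. If $k\to k_c$ and $n(\psi(k\beta)-k\psi(\beta))\to z$, then
\[M_n(k,\beta)\sim4k_c\psi(\beta)H(k_c,\beta)\,ne^{nk\psi(\beta)}\int_0^1e^{zs}ds.\]
\item[(ii)] Fix $\beta>1$. If $\varsigma\sqrt n(k\beta-1)\to y$, then
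\[M_n(k,\beta)\sim\frac{H(1/\beta,\beta)}{\sqrt{\pi\psi(\beta)n}}\,\Phi(-y).\]
\item[(iii)] If $\varsigma\sqrt n(\beta-1)\to x$ and $\varsigma\sqrt n(k\beta-1)\to y$, then $M_n(k,\beta)\to F(x,y)$.
\end{enumerate}
\end{corollary}

The first three lines of \eqref{eq:fixed} amount to known limit theorems together with uniform integrability. The substance of theorem~\ref{thm:main} lies on and around the curve $k=k_c(\beta)$, especially for $\beta\geq1$. To our knowledge the uniform formula, the sixth line of \eqref{eq:fixed}, and the transitions in (ii) and (iii) are new.

\subsection{Structure of proof}\label{sec:structure}

The proof of \eqref{eq:BK} expands the $k$th power as a sum over $k$-tuples of leaves. For real $k$ we use only the first branching. Let $A_n,A_n'$ be independent copies of $e^{-\beta\omega}W_n(\beta)$, with $\omega$ independent of $W_n(\beta)$. Then $W_{n+1}(\beta)$ has the law of $A_n+A_n'$. Omitting arguments when they are clear, we get
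\begin{equation}\label{eq:rec}
 M_{n+1}=e^{\psi(k\beta)}M_n+d_n,\qquad d_n\coloneqq\E\left[(A_n+A_n')^k-A_n^k-(A_n')^k\right].
\end{equation}
Since $\psi(k\beta)=\zeta^2/2$, this gives
\begin{equation}\label{eq:sum}
 e^{-n\zeta^2/2}M_n=1+\sum_{j=0}^{n-1}d_je^{-(j+1)\zeta^2/2}.
\end{equation}
The cancellation in $d_n$ removes the contribution of events on which only one of $A_n,A_n'$ is large. As a result, $d_n$ is governed by typical values of the partition function in a whole neighbourhood of the critical curve, although $M_n$ is not. This kind of cancellation is familiar from~\cite{KP}, and from the constants in the implicit renewal theorems of Goldie~\cite{Gol} and of Jelenkovi\'c and Olvera-Cravioto~\cite{JO}. The function $F$ arises as the solution of a continuous version of \eqref{eq:rec}.

The main difficulty is that $d_j<0$ for $k<1$, so that the sum in \eqref{eq:sum} can cancel the leading $1$. We show that the cancellation is exact in the limit when $k\beta\leq1$. When $k\beta$ is slightly larger than $1$, we find what remains by comparing $k$ with the exponent $k'<1/\beta$ for which $\psi(k'\beta)=\psi(k\beta)$. Extracting asymptotics from an exact identity of this type is close in spirit to the treatment of Fisher--KPP fronts by Berestycki, Brunet and Derrida~\cite{BBD}.

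It suffices to prove the following statement for each $(k_*,\beta_*)\in\R\times[0,\infty)$:
\begin{equation}\label{eq:goal}
 \frac{M_n(k,\beta)}{G_n(k,\beta)}\text{ has a limit in }(0,\infty)\text{ as }(n,k,\beta)\to(\infty,k_*,\beta_*).
\end{equation}
Indeed, call this limit $H(k_*,\beta_*)$. A diagonal argument shows that $H$ is continuous, and compactness then gives the uniformity in \eqref{eq:main}. Sections~\ref{sec:F}--\ref{sec:d} contain preparatory estimates, and sections~\ref{sec:sub}--\ref{sec:frozen} prove \eqref{eq:goal} in four ranges of $(k_*,\beta_*)$.

\section{Proof details}

The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $n$, and are uniform for $(k,\beta)$ near the point under consideration.

\subsection{The comparison function}\label{sec:F}

The function $\Phi$ is decreasing and convex, with $\Phi(0)=1$ and $\Phi'(0)=-\sqrt{\pi/2}$. As $z\to\infty$ we have $\Phi(z)\sim z^{-2}$ and $-\Phi'(z)\sim2z^{-3}$. A Gaussian integral and integration by parts give, respectively,
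\begin{equation}\label{eq:reflect}
 \Phi(-z)=\Phi(z)+\sqrt{2\pi}\,ze^{z^2/2},\qquad z\Phi'(z)=(1+z^2)\Phi(z)-1.
\end{equation}
In particular $F(x,x)=e^{x^2/2}$, so
\begin{equation}\label{eq:k1}
 G_n(1,\beta)=e^{n\psi(\beta)}=M_n(1,\beta),\qquad G_n(0,\beta)=1=M_n(0,\beta).
\end{equation}
This accounts for the last assertion of theorem~\ref{thm:main}.

For $z\in\R$ and $t>0$ let $g_z(t)\coloneqq t^{-1/2}\Phi(z\sqrt t)$. By \eqref{eq:reflect},
\begin{equation}\label{eq:gode}
 g_z'(t)=\tfrac12z^2g_z(t)-\tfrac12t^{-3/2}.
\end{equation}
We shall often use the bounds
\begin{equation}\label{eq:g1}
 -\frac3{2t}\leq\frac{g_z'(t)}{g_z(t)}-\frac{z_-^2}2\leq0.
\end{equation}
For $z\leq0$ they follow from \eqref{eq:gode} and $\Phi(z\sqrt t)\geq1$. For $z\geq0$ they hold because $g_z$ decreases, while $t^{3/2}g_z(t)=\int_0^\infty se^{-s^2/(2t)-zs}ds$ increases. Also, for bounded $z\geq0$ and for $t\geq1$,
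\begin{equation}\label{eq:g2}
 ct^{-3/2}\leq g_z(t)\leq\min\{t^{-1/2},z^{-2}t^{-3/2}\}.
\end{equation}

Given real numbers $\xi,\zeta$, put
\begin{equation}\label{eq:notation}
 f(t)\coloneqq F(\xi\sqrt t,\zeta\sqrt t),\quad w(t)\coloneqq e^{-t\zeta^2/2}g_\xi(t),\quad\kappa\coloneqq\frac{\zeta-\xi}{\sqrt{2\pi}},\quad\lambda\coloneqq\frac{\zeta^2-\xi_-^2}2.
\end{equation}
By \eqref{eq:g1}, the function $e^{\lambda t}w(t)$ is non-increasing.

\begin{lemma}\label{lem:f}
For $t>0$,
\begin{equation}\label{eq:fforward}
 e^{-t\zeta^2/2}f(t)=1+\kappa\int_0^tw(s)ds.
\end{equation}
If $\zeta<\xi$, then also
\begin{equation}\label{eq:fback}
 e^{-t\zeta^2/2}f(t)=\tau_0+|\kappa|\int_t^\infty w(s)ds,\qquad
 \tau_0\coloneqq\begin{cases}2\zeta/(\xi+\zeta),&\text{if }\zeta>0,\\0,&\text{if }\zeta\leq0.\end{cases}
\end{equation}
If $\xi>0$ and $\zeta\geq0$, then
\begin{equation}\label{eq:laplace}
 \int_0^\infty e^{-s\zeta^2/2}g_\xi(s)ds=\frac{\sqrt{2\pi}}{\xi+\zeta}.
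\end{equation}
\end{lemma}

\begin{proof}
If $\xi+\zeta\neq0$ then $f=\sqrt{2/\pi}\,(g_{-\zeta}-g_\xi)/(\xi+\zeta)$, and \eqref{eq:gode} gives $f'=\frac12\zeta^2f+\kappa g_\xi$. Since $f(0)=1$, we obtain \eqref{eq:fforward}, which extends to $\xi+\zeta=0$ by continuity.

For \eqref{eq:fback} we must show that $e^{-t\zeta^2/2}f(t)\to\tau_0$ as $t\to\infty$. If $\zeta>0$, this follows from \eqref{eq:reflect}. If $\zeta=0$, then $f(t)=O(t^{-1/2})$. If $\zeta<0$, then $|\zeta|>\xi_-$, and convexity gives $f(t)\leq|\Phi'(-\xi_-\sqrt t)|=O(te^{t\xi_-^2/2})$. Finally, \eqref{eq:laplace} is \eqref{eq:fback} for the pair $(\xi,-\zeta)$, in the limit $t\to0$.
\end{proof}

From now on $\xi$ and $\zeta$ are given by \eqref{eq:G}, so that $G_n=f(n)^p$.

\subsection{Typical values of the partition function}\label{sec:input}

We use the following published results, all of which apply under \eqref{eq:hyp}.

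\begin{enumerate}
\item[(A)] (Kahane and Peyri\`ere~\cite{KP}, Biggins~\cite{Big92}.) Almost surely, $e^{-n\psi(\beta)}W_n(\beta)$ converges uniformly on compact subsets of $[0,1)$. For each such $\beta$ the limit $W_\infty(\beta)$ is almost surely positive.
\item[(B)] (Madaule~\cite{Mad}, Barral, Rhodes and Vargas~\cite[Theorem 1]{BRV}.) For fixed $\beta>1$, the variable $n^{3\beta/2}W_n(\beta)$ converges in law to $c_\beta D^\beta T$. Here $c_\beta>0$ is a constant, $T$ is independent of $D$, and $\E e^{-sT}=\exp(-s^{1/\beta})$ for $s\geq0$.
\item[(C)] (A\"id\'ekon and Shi~\cite{AS}, Pain~\cite[Theorem 1.1]{Pain}.) Let $\beta_n=1+\epsilon_n\to1$, with $\epsilon_n\sqrt n\to\gamma\in[-\infty,\infty]$. Then $W_n(\beta_n)/u_n\to\sqrt{2/\pi}\,D/\varsigma$ in probability, where
\[
 u_n=\begin{cases}
 (\varsigma\epsilon_n)^{-2}n^{-3\beta_n/2},&\text{if }\gamma=\infty,\\
 n^{-1/2}\Phi(\varsigma\gamma),&\text{if }\gamma\in\R,\\
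 \sqrt{2\pi}\,\varsigma|\epsilon_n|e^{n\psi(\beta_n)},&\text{if }\gamma=-\infty.
 \end{cases}
\]
\item[(D)] (Biggins~\cite{Big77}.) Let $0<t<1$ and $v=-\psi'(t)>0$. If $K_j$ is the number of vertices $u$ at depth $j$ with $V(u)\leq vj$, then $j^{-1}\log K_j\to\psi(t)+tv$ almost surely.
\end{enumerate}

We combine (A)--(C) by means of a single normalisation, a variant of one noted in~\cite[Section 1.5]{Pain}. Set
\begin{equation}
 g\coloneqq g_{\chi(\beta)},\qquad b_n\coloneqq g(n)^{\beta\vee1}\quad(n\geq1),\qquad b_0\coloneqq b_1,\qquad\hW_n(\beta)\coloneqq W_n(\beta)/b_n.
\end{equation}
Locally uniformly in the indicated ranges,
\begin{equation}\label{eq:b}
 b_n\sim\sqrt{2\pi}\,|\chi(\beta)|e^{n\psi(\beta)}\quad(\beta<1),\qquad b_n\sim\chi(\beta)^{-2\beta}n^{-3\beta/2}\quad(\beta>1),
\end{equation}
and $b_n=n^{-1/2}$ for $\beta=1$.

\begin{lemma}\label{lem:law}
Let $\beta_*\geq0$. As $(n,\beta)\to(\infty,\beta_*)$, the variable $\hW_n(\beta)$ converges in law to a variable $\hW(\beta_*)$ with values in $(0,\infty)$. For every $B>0$, the family $\{\log\hW_n(\beta):n\geq0,\ 0\leq\beta\leq B\}$ is tight.
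\end{lemma}

\begin{proof}
For $\beta_*<1$, use (A) and \eqref{eq:b}.

For $\beta_*>1$, the function $L_n(\beta)=\log(n^{3\beta/2}W_n(\beta))$ is convex, and by (B) its values at each fixed $\beta>1$ are tight. Its Lipschitz constants on a small interval about $\beta_*$ are therefore tight. So $L_n(\beta)-L_n(\beta_*)\to0$ in probability, and (B) and \eqref{eq:b} apply.

For $\beta_*=1$, it is enough to consider sequences $(n_i,\beta_i)$ with $n_i$ increasing and $(\beta_i-1)\sqrt{n_i}\to\gamma\in[-\infty,\infty]$. Such a sequence is part of one covered by (C), namely $\epsilon_n=(\beta_i-1)\sqrt{n_i/n}$ for $n_i\leq n<n_{i+1}$. In each of the three cases $b_n\sim u_n$. This follows from $\chi(1+\epsilon)\sim\varsigma\epsilon$, the asymptotics of $\Phi$, and $|\epsilon|^\epsilon\to1$. Thus $\hW(1)=\sqrt{2/\pi}\,D/\varsigma$.

Finally, any sequence of pairs $(n,\beta)$ with $\beta\leq B$ has a subsequence along which $\beta$ converges and $n$ either is constant or tends to infinity. Along this subsequence $\log\hW_n(\beta)$ converges in law, which proves tightness.
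\end{proof}

\subsection{Moment bounds}\label{sec:d}

For $a,b>0$, complex $k$ with $\RE k>0$, and $0<s\leq1\wedge\RE k$, we have
\begin{equation}\label{eq:elem}
 |(a+b)^k-a^k-b^k|\leq C\left(a^{\RE k-s}b^s+a^sb^{\RE k-s}\right),
\end{equation}
with $C$ uniform for bounded $k$. Indeed, by homogeneity and symmetry we may take $b\leq a=1$, and then the left side is at most $Cb+b^{\RE k}$. For real $k$ it follows that
\begin{equation}\label{eq:dbound}
 |d_n(k,\beta)|\leq CM_n(s,\beta)M_n(k-s,\beta),\qquad0<s\leq1\wedge k.
\end{equation}

The next lemma upgrades tightness to bounds on moments.

\begin{lemma}\label{lem:moments}
Let $\beta_*\geq0$ and $-\infty<q<k_c(\beta_*)$. Then $\E[\hW_n(\beta)^q]$ is bounded, uniformly for $n\geq0$ and $\beta$ in a neighbourhood of $\beta_*$.
\end{lemma}

\begin{proof}
By \eqref{eq:g1} we have $b_{n+j}\leq e^{j\psi(\beta\wedge1)}b_n$. Splitting the tree at depth $j$ gives
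\begin{equation}\label{eq:split}
 \hW_{n+j}\geq e^{-j\psi(\beta\wedge1)}\sum_{|u|=j}e^{-\beta V(u)}\hW_n^{(u)},
\end{equation}
where the $\hW_n^{(u)}$ are independent copies of $\hW_n$, independent of the first $j$ levels. We restrict to $\beta\leq B\coloneqq\beta_*+1$.

Suppose first that $q<0$. By tightness, choose $\ell>0$ such that $\PP(\hW_n<\ell)\leq\frac12$ for all $n$ and $\beta$, and such that the constant $\hW_0$ is at least $\ell$. For $j\geq1$, split the tree of depth $n$ at depth $i=j\wedge n$. Since $\psi(\beta\wedge1)\leq\log2$, the event $\{\hW_n<\ell2^{-j}e^{-Bj^2}\}$ requires either that $V(u)>j^2$ for some $|u|=i$, or that all the $\hW_{n-i}^{(u)}$ are less than $\ell$. The latter is impossible if $i=n$. Hence, for every $s>0$,
\[
 \PP\left(\hW_n<\ell2^{-j}e^{-Bj^2}\right)\leq e^{j\psi(-s)-sj^2}+2^{-2^j}.
\]
Taking $s>B|q|$ and summing over $j$ bounds $\E[\hW_n^q]$.

Next suppose that $q>0$ and $\beta_*<1$. By \eqref{eq:b} we need $M_n(q,\beta)\leq Ce^{nq\psi(\beta)}$. For $q\leq1$ this is Jensen's inequality. For $1<q<k_c(\beta_*)$ we use induction on $\lceil q\rceil$. By \eqref{eq:rec}, \eqref{eq:dbound} with $s=1$, and the bound for $q-1$,
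\[M_{n+1}(q,\beta)\leq e^{\psi(q\beta)}M_n(q,\beta)+Ce^{nq\psi(\beta)}.\]
Since $\psi(q\beta)\leq q\psi(\beta)-c$ near $\beta_*$, the bound for $q$ follows.

Finally suppose that $q>0$ and $\beta_*\geq1$. Choose $t\in(q\beta_*,1)$, and let $v$ and $K_j$ be as in (D). As $\psi(t)>0$, there is $j_0$ such that $\PP(K_j\geq e^{tvj})\geq\frac12$ for $j\geq j_0$. By tightness, choose $L$ such that $\PP(\hW_n>L)\leq\frac14$ for all $n$ and $\beta$. Put
\[\mu\coloneqq\beta v+\psi(\beta\wedge1),\qquad P_{n,j}\coloneqq\PP(\hW_n>Le^{\mu j}).\]
If $\hW_n^{(u)}>Le^{\mu j}$ for one of the $K_j$ vertices, then $\hW_{n+j}>L$ by \eqref{eq:split}. Therefore, for $j\geq j_0$,
\[\tfrac14\geq\tfrac12\left(1-\exp(-P_{n,j}e^{tvj})\right),\]
and so $P_{n,j}\leq e^{-tvj}$. Near $\beta_*$ we have $q\mu\leq tv-c$, and summing over $j$ completes the proof.
\end{proof}

For $a,b>0$ let
\[\Delta_k(a,b)\coloneqq\frac{(a+b)^k-a^k-b^k}{k-1}.\]
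This is an entire function of $k$. It is positive for $k>0$, its value at $k=1$ being $a\log(1+b/a)+b\log(1+a/b)$. By homogeneity,
\begin{equation}\label{eq:dh}
 d_n=(k-1)h_nb_n^k,\qquad h_n(k,\beta)\coloneqq\E\left[\Delta_k(A_n/b_n,A_n'/b_n)\right].
\end{equation}

\begin{lemma}\label{lem:h}
Let $k_*=k_c(\beta_*)<\infty$. Then $h_n$, $\partial_kh_n$ and $\partial_k^2h_n$ are bounded, uniformly for $n\geq0$ and $(k,\beta)$ near $(k_*,\beta_*)$. Moreover $h_n(k,\beta)$ tends to a positive limit as $(n,k,\beta)\to(\infty,k_*,\beta_*)$.
\end{lemma}

\begin{proof}
Let $s=(1\wedge k_*)/2$, and choose $r\in(0,s)$ with $r\neq|k_*-1|$. Apply \eqref{eq:elem} on the circle $|k-k_*|=r$. Cauchy's estimates then give, for $|k-k_*|\leq r/2$ and $i=0,1,2$,
\[
 |\partial_k^i\Delta_k(a,b)|\leq C\sum_\pm\left(a^{k_*-s\pm r}b^s+a^sb^{k_*-s\pm r}\right).
\]
All the exponents lie in $(0,k_*)$. By independence and lemma~\ref{lem:moments}, the right side evaluated at $(A_n/b_n,A_n'/b_n)$ is bounded in $L^{1+\epsilon}$ for some $\epsilon>0$, uniformly in $n$ and in $\beta$ near $\beta_*$. This gives the stated bounds, and also uniform integrability. By lemma~\ref{lem:law}, $h_n$ therefore tends to $\E[\Delta_{k_*}(A,A')]>0$, where $A,A'$ are independent copies of $e^{-\beta_*\omega}\hW(\beta_*)$.
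\end{proof}

We now prove \eqref{eq:goal}. Unless stated otherwise, limits are taken along an arbitrary sequence $(n,k,\beta)\to(\infty,k_*,\beta_*)$. We write $\xi_*,\zeta_*$ for the limits of $\xi,\zeta$, and set $x=\xi\sqrt n$ and $y=\zeta\sqrt n$.

\subsection{Range: $k_*<k_c(\beta_*)$}\label{sec:sub}

By lemmas~\ref{lem:law} and~\ref{lem:moments},
\begin{equation}\label{eq:Msub}
 M_n/b_n^k\to\E[\hW(\beta_*)^{k_*}]\in(0,\infty).
\end{equation}
So we need only check that $G_n/b_n^k$ has a finite positive limit.

Let $\beta_*<1$. Then $\xi_*<0$ and $\xi_*+\zeta_*<0$. The latter is clear if $k_*\beta_*\leq1$, and otherwise is the inequality $\psi(k_*\beta_*)<k_*\psi(\beta_*)$. By \eqref{eq:reflect}, $\Phi(-y)=o(\Phi(x))$. Since $p(k\vee1)=k$, we get
\begin{equation}\label{eq:Gsub1}
 G_n\sim\left(\frac{2\xi}{\xi+\zeta}\right)^pe^{nk\psi(\beta)},
\end{equation}
and we conclude by \eqref{eq:b}.

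Let $\beta_*\geq1$. Then $k_*<1$ and $\zeta_*<0$, and eventually $G_n/b_n^k=(f(n)/g(n))^p$. We claim that
\begin{equation}\label{eq:Gsub2}
 \frac{f(n)}{g(n)}\to\sqrt{\frac2\pi}\,\frac{\xi_*-\zeta_*}{\zeta_*^2}.
\end{equation}
If $\beta_*=1$, this holds because $\xi\to0$, $\Phi(-y)=O(1/n)$ and $n\Phi(x)\to\infty$. If $\beta_*>1$, then $g(n)\sim n^{-1/2}x^{-2}$, while $-\Phi'(z)\sim2z^{-3}$ gives $f(n)\sim\sqrt{2/\pi}\,(x-y)/(xy)^2$. This proves the claim, and with it \eqref{eq:goal} in this range.

\subsection{Range: $k_*>k_c(\beta_*)$}\label{sec:super}

Here $\zeta_*>0$, $\xi_*+\zeta_*>0$, and eventually $p=1$. By \eqref{eq:reflect},
\begin{equation}\label{eq:Gsuper}
 G_n\sim\frac{2\zeta}{\xi+\zeta}e^{n\psi(k\beta)}.
\end{equation}
It therefore suffices to show that the series in
\begin{equation}\label{eq:tau}
 \tau(k,\beta)\coloneqq\lim_{n\to\infty}e^{-n\psi(k\beta)}M_n(k,\beta)=1+\sum_{j\geq0}d_j(k,\beta)e^{-(j+1)\psi(k\beta)}
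\end{equation}
converges locally uniformly in $\{k>k_c(\beta)\}$, and that $\tau>0$ there.

For $k>0$ put $\varphi(k)=k\psi(\beta\wedge1)$ if $k\leq k_c$, and $\varphi(k)=\psi(k\beta)$ if $k\geq k_c$. This is continuous in $(k,\beta)$. The ratio $\varphi(k)/k$ is constant up to $k_c$ and strictly increasing afterwards. Hence
\begin{equation}\label{eq:superadd}
 \varphi(s)+\varphi(k-s)\leq\varphi(k)\quad\text{for }0<s<k,
\end{equation}
with strict inequality when $k>k_c$. We claim that, uniformly for bounded $k>0$ and $\beta$,
\begin{equation}\label{eq:rough}
 M_n(k,\beta)\leq C(n+1)^ke^{n\varphi(k)}.
\end{equation}
If $k\leq q\leq1$, then Jensen's inequality and subadditivity give $M_n(k,\beta)\leq M_n(q,\beta)^{k/q}\leq e^{n\psi(q\beta)k/q}$. Taking $q=1$ for $\beta\leq1$, and $q=k\vee(1/\beta)$ for $\beta>1$, proves \eqref{eq:rough} for $k\leq1$. For $k>1$ we have $\psi(k\beta)\leq\varphi(k)$. Then \eqref{eq:rough} follows by induction on $\lceil k\rceil$ from \eqref{eq:rec}, \eqref{eq:dbound} with $s=1$, and \eqref{eq:superadd}.

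Now apply \eqref{eq:dbound} with $s=(1\wedge k)/2$. By \eqref{eq:rough} and the strict form of \eqref{eq:superadd}, the terms of \eqref{eq:tau} are $O(e^{-cj})$ near $(k_*,\beta_*)$. This gives the convergence.

If $k\geq1$, then $d_j\geq0$ and $\tau\geq1$. If $k_c<k<1$, then $\theta\coloneqq k\beta>1$. A maximum is at least a weighted average, so
\[
 W_n(\beta)^k\geq\max_{|u|=n}e^{-\theta V(u)}\geq\sum_{|u|=n}\frac{e^{-\theta V(u)}}{R_u},\qquad R_u\coloneqq e^{V(u)}W_n(1).
\]
Fix a leaf $u$, and list the weights on its path as $\omega_1,\dots,\omega_n$, starting from the leaf. Since $\E e^{-\omega}=\frac12$, the conditional mean of $R_u$ given these weights is $1+\frac12\sum_{i=1}^ne^{\omega_1+\dots+\omega_i}$. Let $\mathbb Q$ be a measure under which $\omega_1,\omega_2,\dots$ are independent, each with the law of $\omega$ tilted by $e^{-\theta\omega}$. The conditional Jensen inequality gives
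\[
 e^{-n\psi(\theta)}M_n\geq\E_{\mathbb Q}\bigg[\Big(1+\frac12\sum_{i\geq1}e^{\omega_1+\dots+\omega_i}\Big)^{-1}\bigg].
\]
The right side is positive, because $\E_{\mathbb Q}\omega_1=-\psi'(\theta)<0$ and so the series converges almost surely. Thus $\tau>0$.

\subsection{Range: $k_*=k_c(\beta_*)$, $\beta_*<1$}\label{sec:crit}

Here $k_*>1$ and $\zeta_*=-\xi_*>0$. Put
\[\nu\coloneqq\psi(k\beta)-k\psi(\beta)=\tfrac12(\zeta^2-\xi^2)\to0,\qquad\tilde d_j\coloneqq d_je^{-(j+1)k\psi(\beta)}.\]
By \eqref{eq:b}, \eqref{eq:dh} and lemma~\ref{lem:h}, the $\tilde d_j$ are bounded, and tend to some $\tilde d>0$ as $(j,k,\beta)\to(\infty,k_*,\beta_*)$. By \eqref{eq:sum},
\[
 e^{-nk\psi(\beta)}M_n=e^{n\nu}\bigg(1+\sum_{j=0}^{n-1}\tilde d_je^{-(j+1)\nu}\bigg)\sim\tilde d\int_0^ne^{\nu t}dt.
\]
In the last step we used that $\sum_{j<n}e^{-(j+1)\nu}\to\infty$, so that any fixed number of terms is negligible.

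On the other hand $p=1$ and $y\sim|x|\to\infty$. By \eqref{eq:reflect},
\[G_n=\frac2{y-|x|}\int_{|x|}^y(1+z^2)e^{z^2/2}dz+O(1),\]
understood by continuity if $y=|x|$. In the integral $1+z^2\sim|x|z$, and $y^2-x^2=2n\nu$. Hence
\begin{equation}\label{eq:Gcrit}
 G_n\sim2\xi^2e^{nk\psi(\beta)}\int_0^ne^{\nu t}dt,
\end{equation}
and \eqref{eq:goal} follows.

\subsection{Range: $k_*=1/\beta_*$, $\beta_*\geq1$}\label{sec:frozen}

This range includes the triple point. We have $\zeta\to0$ and $\xi_-\to0$. Put
\[\alpha\coloneqq k(\beta\vee1)-1\to0,\qquad\text{so that}\qquad b_j^k=g(j)^{1+\alpha}\quad(j\geq1).\]
For $k\neq1$, the ratio $\kappa/(k-1)$ has a finite positive limit. This is clear if $\beta_*>1$. If $\beta_*=1$, it holds because $\chi(k\beta)-\chi(\beta)\sim\varsigma(k-1)$ and $(\sqrt{k\vee1}-1)\chi(\beta)=o(|k-1|)$. By \eqref{eq:dh} and lemma~\ref{lem:h} we can therefore write
\begin{equation}\label{eq:dH}
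 d_j=\kappa H_jb_j^k,
\end{equation}
where the $H_j=H_j(k,\beta)$ are positive and bounded, and tend to some $H_*>0$ as $(j,k,\beta)\to(\infty,k_*,\beta_*)$.

We shall prove that $M_n/G_n\to H_*$. By splitting the sequence, we may treat separately the three ranges in sections~\ref{sec:A}--\ref{sec:C}. The first two use a common estimate.

\subsubsection{A common estimate for $k<1$}

If $0<k<1$, then $g=g_\xi$, $\zeta<\xi$ and $d_j<0$. The sequence $e^{-n\psi(k\beta)}M_n$ decreases, so \eqref{eq:tau} defines a number $\tau(k,\beta)\geq0$. Moreover,
\begin{equation}\label{eq:tau0}
 \tau(k,\beta)=0\qquad\text{if }0<k<1\text{ and }k\beta\leq1.
\end{equation}
To see this, fix $(k,\beta)$. If $k\beta<1$, then $k<k_c$, so $M_n=O(e^{nk\psi(\beta\wedge1)})$ by lemma~\ref{lem:moments}, whereas $\psi(k\beta)>k\psi(\beta\wedge1)$. If $k\beta=1$, then $\beta>1$, and lemma~\ref{lem:h} gives $|d_j(r,\beta)|\leq Cj^{-3r\beta/2}$ for $j\geq1$ and $r$ near $k$. The series for $\tau(r,\beta)$ thus converges uniformly near $r=k$. Its sum is continuous and vanishes for $r<k$, so it vanishes at $k$.

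\begin{lemma}\label{lem:tail}
Suppose that $k<1$ along the sequence, and let $I\coloneqq|\kappa|\int_n^\infty w(t)dt$. Then
\begin{equation}\label{eq:tail}
 e^{-n\zeta^2/2}M_n=\tau+(H_*+o(1))g(n)^\alpha I,\qquad e^{-n\zeta^2/2}f(n)=\tau_0+I.
\end{equation}
\end{lemma}

\begin{proof}
The second identity is \eqref{eq:fback}. By \eqref{eq:g1}, the logarithmic derivative of $wg^\alpha$ tends to $0$ uniformly on $[n,\infty)$. So \eqref{eq:sum}, \eqref{eq:tau} and \eqref{eq:dH} give
\[
 e^{-n\zeta^2/2}M_n-\tau=\sum_{j\geq n}|d_j|e^{-(j+1)\zeta^2/2}\sim H_*|\kappa|\int_n^\infty w(t)g(t)^\alpha dt.
\]
It remains to replace $g(t)^\alpha$ by $g(n)^\alpha$, and we may assume that $\alpha\neq0$. Then
\begin{equation}\label{eq:lambda}
 \lambda\geq c\alpha^2,\qquad|\alpha|\xi_-^2=o(\lambda).
\end{equation}
Indeed, if $\beta\geq1$ then $\xi_-=0$ and $\lambda=\psi(1+\alpha)$. If $\beta<1$ then $\alpha=k-1$ and $\zeta<\xi<0$, so $\lambda=\frac12(\xi-\zeta)(|\zeta|+|\xi|)\geq c|\alpha|(|\alpha|+|\xi|)$, with $\xi\to0$.

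Let $U>0$ be a random variable with density proportional to $w(n+u)$. As $e^{\lambda t}w(t)$ is non-increasing, $U$ is stochastically dominated by $\mathcal E/\lambda$, where $\mathcal E$ is a standard exponential variable. By \eqref{eq:g1},
\[
 \left|\alpha\log\frac{g(n+u)}{g(n)}\right|\leq R(u)\coloneqq\tfrac12|\alpha|\left(\xi_-^2u+3\log(1+u)\right).
\]
The function $R$ is increasing, so \eqref{eq:lambda} gives
\[
 1\leq\E e^{R(U)}\leq(1+\lambda^{-1})^{3|\alpha|/2}\,\E\left[(1+\mathcal E)^{3|\alpha|/2}e^{o(1)\mathcal E}\right]\to1.
\]
Also $\E e^{-R(U)}\geq1/\E e^{R(U)}$. Hence $\E[(g(n+U)/g(n))^\alpha]\to1$, as required.
\end{proof}

\subsubsection{Range: $k<1$ and $k\beta\leq1$}\label{sec:A}

Here $\tau=\tau_0=0$ and $p=1+\alpha$, so \eqref{eq:tail} gives
\[\frac{M_n}{G_n}=(H_*+o(1))\left(\frac{g(n)}{f(n)}\right)^\alpha.\]
If $\alpha=0$ we are done. Otherwise, note that $|\kappa|\geq c|\alpha|$. For $\beta\geq1$ this follows from $\xi\geq0\geq\zeta=\chi(1+\alpha)$, and for $\beta<1$ from $\alpha=k-1$. Now
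\[\frac{f(n)}{g(n)}=|\kappa|\int_n^\infty\frac{w(t)}{w(n)}dt.\]
The integral is at least $c$, from the interval $[n,n+1]$, and at most $1/\lambda$. By \eqref{eq:lambda} we obtain $c|\alpha|\leq f(n)/g(n)\leq C\alpha^{-2}$. Therefore $(g(n)/f(n))^\alpha\to1$, and $M_n/G_n\to H_*$.

\subsubsection{Range: $k<1$ and $k\beta>1$}\label{sec:B}

Here $\beta>1$, $p=1$, $\alpha=k\beta-1>0$ and $\lambda=\zeta^2/2$. Also $0<\zeta<\xi\leq C$ and $\zeta\sim\varsigma\alpha$, so that
\begin{equation}\label{eq:tau0low}
 \tau_0\geq c\alpha/\xi\geq c\alpha.
\end{equation}
If $n\leq\alpha^{-3}$, then $g(n)^\alpha\to1$ by \eqref{eq:g2}. If $n>\alpha^{-3}$, then $g(n)^\alpha\leq1$ and $I\leq C\lambda^{-1}e^{-\lambda n}=o(\tau_0)$. In view of \eqref{eq:tail}, it therefore suffices to prove that
\begin{equation}\label{eq:tauasy}
 \tau(k,\beta)\sim H_*\tau_0.
\end{equation}

Let $k_0=1/\beta$, and define $k'<k_0$ by $\chi(k'\beta)=-\zeta$. Since $\chi$ is smooth and $\chi'(1)>0$, we have $k-k_0=O(\alpha)$ and $k+k'-2k_0=O(\alpha^2)$. Keeping $\beta$ and $\lambda$ fixed, consider
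\[S(r)\coloneqq1+\sum_{j\geq0}d_j(r,\beta)e^{-(j+1)\lambda},\qquad k'\leq r\leq k.\]
Since $\psi(k\beta)=\psi(k'\beta)=\lambda$, we have $S(k)=\tau(k,\beta)$, and $S(k')=0$ by \eqref{eq:tau0}.

For $j\geq1$ we have $d_j(r,\beta)=(r-1)h_j(r,\beta)g(j)^{r\beta}$, with $r\beta=1+O(\alpha)$. By lemma~\ref{lem:h} and \eqref{eq:g2}, its first two derivatives in $r$ are $O(j^{1/8}g(j))$ once $\alpha$ is small. Those of $d_0$ are bounded. Splitting the sum at $j=\xi^{-2}$ and using \eqref{eq:g2} again, we find
\[|S'(r)|+|S''(r)|\leq C+C\sum_{j\geq1}j^{1/8}g(j)\leq C\xi^{-5/4}.\]
Taylor's formula at $k_0$ now yields
\begin{equation}\label{eq:taylor}
 \tau(k,\beta)=S(k)+S(k')=2S(k_0)+O(\alpha^2\xi^{-5/4})=2S(k_0)+o(\tau_0),
\end{equation}
where the last step uses \eqref{eq:tau0low} and $\xi\geq c\alpha$.

To evaluate $S(k_0)$, apply \eqref{eq:tau0} at $k_0$. It states that $1+\sum_jd_j(k_0,\beta)=0$. Subtracting this from $S(k_0)$, and using \eqref{eq:dH} at $(k_0,\beta)$, gives
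\[
 S(k_0)=\frac\xi{\sqrt{2\pi}}\sum_{j\geq0}H_j(k_0,\beta)\,g(j\vee1)\left(1-e^{-(j+1)\lambda}\right).
\]
For fixed $J$, the terms with $j<J$ contribute $O(\lambda)=o(\tau_0)$, as does the part $t<J$ of the integral below. For $t\in[j,j+1]$ and $j\geq1$, the ratio of $g(j)(1-e^{-(j+1)\lambda})$ to $g(t)(1-e^{-\lambda t})$ is $1+O(1/j)$, uniformly. Letting $J\to\infty$ after the other limits, and using \eqref{eq:laplace}, we obtain
\begin{align*}
 S(k_0)&=(H_*+o(1))\frac\xi{\sqrt{2\pi}}\int_0^\infty g(t)(1-e^{-\lambda t})dt+o(\tau_0)\\
 &=(H_*+o(1))\,\xi\left(\frac1\xi-\frac1{\xi+\zeta}\right)+o(\tau_0)=\tfrac12(H_*+o(1))\tau_0.
\end{align*}
Together with \eqref{eq:taylor}, this proves \eqref{eq:tauasy}.

\subsubsection{Range: $k\geq1$}\label{sec:C}

This range occurs only when $\beta_*=1$. We first show that in this case $H_*=1$. For each $n$, the ratio $M_n(k,1)/G_n(k,1)$ is continuous in $k$, and by \eqref{eq:k1} it equals $1$ at $k=1$. So it tends to $1$ along some sequence with $k_n<1$ and $k_n\to1$. By section~\ref{sec:A} it also tends to $H_*$.

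By \eqref{eq:k1} we may now assume that $k>1$. Then $p=1$, $\alpha>0$, and $\kappa\to0$ through positive values. Let $\delta\coloneqq|\xi|+|\zeta|$, so that $\delta\to0$ and $\alpha=O(\delta)$. Put $\hat g(t)\coloneqq e^{-t\psi(\beta\wedge1)}g(t)$. By \eqref{eq:g1} and \eqref{eq:reflect}, for $t\geq1$,
\begin{equation}\label{eq:ghat}
 k^{-3/2}\leq\frac{\hat g(kt)}{\hat g(t)}\leq1,\qquad c\max\{t^{-3/2},\xi_-\}\leq\hat g(t)\leq C.
\end{equation}
We have $g_\xi(j)=\sqrt k\,g(kj)=\sqrt k\,e^{kj\psi(\beta\wedge1)}\hat g(kj)$ and $b_j^k=e^{kj\psi(\beta\wedge1)}\hat g(j)^{1+\alpha}$. Hence $b_j^k=(1+o(1))\hat g(j)^\alpha g_\xi(j)$, uniformly in $j\geq1$.

Insert this and \eqref{eq:dH} into \eqref{eq:sum}. Any fixed number of terms contributes $o(1)$, because $\kappa\to0$. The logarithmic derivative of $w$ is $O(1/t)+o(1)$. It follows, using \eqref{eq:fforward} for the second line, that
\begin{align*}
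 e^{-n\zeta^2/2}M_n&\sim1+\kappa\sum_{j=1}^{n-1}\hat g(j)^\alpha\int_j^{j+1}w(t)dt,\\
 e^{-n\zeta^2/2}G_n&\sim1+\kappa\sum_{j=1}^{n-1}\int_j^{j+1}w(t)dt.
\end{align*}
All the terms are positive. By \eqref{eq:ghat}, the factors $\hat g(j)^\alpha$ are bounded, and they tend to $1$ uniformly for $j\leq\delta^{-3}$. If $\xi\leq-\delta/3$, then they tend to $1$ uniformly for all $j$, and we are done. If $\xi>-\delta/3$, then $\lambda\geq\delta^2/8$: for $\xi<0$ use $|\zeta|>2\delta/3$, and for $\xi\geq0$ use $\zeta>\xi$. Since $w(t)\leq Ce^{-\lambda t}$ for $t\geq1$, the terms with $j>\delta^{-3}$ then contribute $o(1)$ to both sums. In either case $M_n/G_n\to1=H_*$.

This proves \eqref{eq:goal} in all ranges, and completes the proof of theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollaries~\ref{cor:fixed} and~\ref{cor:windows}}

We begin with corollary~\ref{cor:windows}. Part (i) follows from theorem~\ref{thm:main} and \eqref{eq:Gcrit}, since $\xi^2=2k\psi(\beta)$. In part (ii) we have $(p-1)\log n\to0$, and so $G_n\sim\sqrt{2/\pi}\,\Phi(-y)/(\xi\sqrt n)$, with $\xi^2=2\psi(\beta)$. In part (iii) we have $G_n\to F(x,y)$, and $H(1,1)=1$.

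Now consider the Gaussian model, and recall \eqref{eq:gauss}. The first three lines of \eqref{eq:fixed} follow from \eqref{eq:Msub} and \eqref{eq:b}. The coefficients \eqref{eq:rho} are the moments of the limits in (A), (C) and (B), since $\E[T^k]=\Gamma(1-k\beta)/\Gamma(1-k)$ for $k<1/\beta$. The fourth and sixth lines are corollary~\ref{cor:windows} with $z=0$ and $y=0$. The fifth line is \eqref{eq:k1}, and the last is \eqref{eq:tau}.

The relations between the coefficients express the continuity of $H$. Let $\beta<1$. By \eqref{eq:Gsub1}, \eqref{eq:Gcrit} and \eqref{eq:Gsuper}, the value of $H$ just below, at, and above $k_c$ is respectively
\begin{equation}\label{eq:Hvalues}
 \frac{\xi+\zeta}{2\xi}\rho,\qquad\frac{\sigma}{2\xi^2},\qquad\frac{\xi+\zeta}{2\zeta}\tau.
\end{equation}
As $k\to k_c$ we have $\zeta\sim|\xi|$ and
\[|\xi|(\xi+\zeta)\sim\tfrac12(\zeta^2-\xi^2)=(k-1)(k\beta^2-1)\log2\sim(1-\beta^2)(k-k_c)\log2.\]
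This gives \eqref{eq:match1}.

For $\beta=1$ and $k<1$, \eqref{eq:Msub} and \eqref{eq:Gsub2} give $H(k,1)=(1-k)^k\E[D^k]$. Since $H(1,1)=1$, it follows that $(1-k)\E[D^k]\to1$ as $k\uparrow1$. (This agrees with the known tail of $D$; see~\cite{BIM}.) For $\beta>1$, the value of $H$ below, at, and above $k_c$ is respectively
\[
 \left(\sqrt{\frac\pi2}\,\frac{\xi^2\zeta^2}{\xi-\zeta}\right)^{k\beta}\rho,\qquad\sqrt{\frac\pi2}\,\xi\sigma,\qquad\frac{\xi+\zeta}{2\zeta}\tau.
\]
Hence $\sigma=\lim_{k\uparrow k_c}\zeta^2\rho=\lim_{k\downarrow k_c}\tau/(\sqrt{2\pi}\,\zeta)$, where $\zeta=(k\beta-1)\sqrt{2\log2}$. In \eqref{eq:rho}, both $\Gamma(1-k\beta)$ and $\E[D^{k\beta}]$ are asymptotic to $(1-k\beta)^{-1}$ as $k\uparrow k_c$. This gives \eqref{eq:match2}.\qed

\appendix
\section{An explicit example: $k=2$}

The function $H$ can be written down whenever the coefficients in \eqref{eq:BK} are known. For $k=2$ they were computed in~\cite{BK}:
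\[
 \rho(2,\beta)=\frac1{2-2^{2\beta^2}},\qquad\sigma(2,\tfrac1{\sqrt2})=\frac12,\qquad\tau(2,\beta)=\frac{2^{2\beta^2}-1}{2^{2\beta^2}-2}.
\]
Both $\rho$ and $\tau$ diverge at $2\beta^2=1$. Here $\xi=\sqrt2\,\varsigma(\beta-1)$ and $\zeta=\varsigma(2\beta-1)$, with $\varsigma^2=2\log2$, so that $\xi+\zeta=\varsigma(\sqrt2+1)(\sqrt2\beta-1)$. The expressions in \eqref{eq:Hvalues} become
\[
 H(2,\beta)=
 \begin{cases}
  \dfrac{(\sqrt2+1)(1-\sqrt2\beta)}{2\sqrt2(1-\beta)(2-2^{2\beta^2})},&\text{if }2\beta^2<1,\\[3ex]
  \dfrac{(\sqrt2+1)^2}{8\log2},&\text{if }2\beta^2=1,\\[3ex]
  \dfrac{(\sqrt2+1)(\sqrt2\beta-1)(2^{2\beta^2}-1)}{2(2\beta-1)(2^{2\beta^2}-2)},&\text{if }2\beta^2>1.
 \end{cases}
\]
Since $2^{2\beta^2}-2\sim4(\sqrt2\beta-1)\log2$ at the transition, the first and third expressions tend to the second. The divergence of the coefficients is thus absorbed entirely by $G_n$, as theorem~\ref{thm:main} requires.

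\end{document}
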